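# Inferring Mealy Machines from Long Counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost of learning a black box system is governed by the number of input symbols sent to it, and this number grows quickly when the counterexamples are long. For a Mealy machine with $n$ states, $k$ inputs and counterexamples of length at most $m$, the best published algorithms send $O(kn^2m+nm\log m)$ symbols. We give a randomized algorithm that sends $\tilde O(n^{22/15}m)+\mathrm{poly}(k,n)$ symbols in expectation and asks at most $n$ equivalence queries. The coefficient of $m$ is thus independent of the input set and polynomially below $n^{3/2}$. The algorithm shortens counterexamples, and it turns the difficulty of shortening one into new distinctions between states.

## 1 Introduction

Active automata learning builds a model of a component by running experiments on it. Since the work of Angluin [1], the standard procedure alternates between queries that produce a conjecture and counterexamples that refute it. On a real component, an experiment takes time proportional to its length. The relevant cost is therefore the *symbol complexity*, the total length of the output queries.

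Shahbaz and Groz [2] singled out two obstacles to learning real systems as Mealy machines. The input set is large, and the counterexamples found by testing are long, because they pass through the same states many times. Their algorithm $L_M^+$ removes the product of $k^2$ and $m$ from the number of queries. This raises the question of how much a learner has to pay for the length of its counterexamples at all.

The binary search of Rivest and Schapire [3] makes the number of queries logarithmic in $m$. However, the distinguishing sequence that it extracts can be as long as the counterexample, and it may be run after each of $kn$ transitions. The algorithms TTT [4] and $L^\#$ [5] perform much better in practice, but their worst case remains $O(kn^2m+nm\log m)$ symbols [5, Theorem 3.15]. To our knowledge, this is the best published bound. Other methods for processing counterexamples are studied in [6, 7]. Deleting parts of a failing run is a familiar heuristic in testing [8, 9]. The lower bounds of [10, 11] concern the number of queries rather than their length.

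In this paper, we reduce the symbol complexity to
$$\tilde O(n^{22/15}\,m)+\mathrm{poly}(k,n),$$
where $\tilde O$ hides a fixed power of $\log n$. No assumption is made on the machine or on the choice of counterexamples. The result is always exact, and every conjecture has at most $n$ states.

Section 2 recalls what is needed from $L_M^+$, and Section 3 explains the approach informally. Section 4 develops the tools for cutting counterexamples. Section 5 presents the algorithm, its correctness and its complexity. Section 6 concludes.

## 2 Overview of the Algorithm $L_M^+$

The unknown machine $\mathcal M=(Q,I,O,\delta,\lambda,q_0)$ is deterministic and input-enabled, with $|Q|\le n$ and $|I|=k$. An output query resets it and applies a word. An equivalence query accepts a conjecture or returns a counterexample of length at most $m$, which may depend on the whole history. The learner is given the bounds $n$ and $m$. We truncate every counterexample so that its last output is wrong.

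We write $\langle x\rangle$ for the state reached by the word $x$. A *test* is a nonempty word $z$, and $p(z)$ is the last output that it produces from the state $p$. It *separates* $p$ and $q$ if $p(z)\ne q(z)$. A set of tests divides the states into *classes*, within which it separates no two states.

We use $L_M^+$ as a subroutine, through the following facts [2, Theorems 1 and 2, Section 5.5].

- The table has a prefix-closed set of rows, pairwise distinguished by the columns. The columns include $I$.
- The conjecture $H$ has one state for each row. It agrees with $\mathcal M$ on every column applied after a row.
- Processing a counterexample keeps all rows and columns, and adds at least one state.
- With counterexamples of length at most $\ell$, the algorithm asks $O(k^2n+k\ell n^2)$ queries of length $O(n+\ell)$.

The table will only receive counterexamples of length $O(n)$. It therefore costs $O(k^2n^2+kn^4)$ symbols in total.

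Along with the table, we maintain a growing set of tests $D_H$. Whenever two rows are not separated by $D_H$, we add a prefix of a column that separates them. Each addition creates a class, so $|D_H|<n$. These tests have length $O(n)$ and separate all states of $H$. Since rows are never removed, the present $D_H$ has at least $|H|$ classes in every later conjecture.

## 3 From Long to Short Counterexamples

A counterexample yields two short words that $H$ confuses and a long test that separates them. Our task is to find a short test that does the same. Deleting random factors achieves this at the price of $\tilde O(n)$ long queries. We want to pay only about $n^{7/15}$ for each state.

One idea is to delete factors near the front of the test. From time to time we run all known short tests there, in case the two runs have reached states that we can already tell apart. With windows of relative length $\mu$, the deletions take at least $1/\mu$ steps in the worst case, and running the tests costs $n\mu$. This balance stops at $\sqrt n$ per state, even when deletions are easy to find.

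Two mechanisms take us below it. First, once the word has become shorter, we can force $H$ to gain many states by processing shorter counterexamples only. Second, if deletions keep failing at the front, the runs visit many states that the known tests do not separate. We then construct tests that split many classes at once. Each mechanism pays for a larger effort in the other.

## 4 Cutting Counterexamples

Throughout, $n$ is sufficiently large, logarithms are binary, and rounding is suppressed. An estimate is *reliable* if it is wrong with probability at most $n^{-10}$. For a word $y$, the factor between positions $i$ and $j$ is $y[i,j]$, and $y_j=y[j,|y|]$.

### 4.1 Conflicts

**Definition 1.** A *conflict* is a triple $(x,x',y)$ such that $y$ separates $\langle x\rangle$ and $\langle x'\rangle$. Its *handles* are $x$ and $x'$, and its *size* is $\max(|x|,|x'|)+|y|$. Its runs are $p_i=\langle x\,y[0,i]\rangle$ and $q_i=\langle x'y[0,i]\rangle$.

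A *cut* $(i,j)$, with $i<j$, deletes $y[i,j]$. A *double cut* $(i,j,a,b)$, with $i<j\le a<b$, also deletes $y[a,b]$. Either is *valid* if the result is still a conflict. In particular, $(i,j)$ is valid exactly when $y_j$ separates $p_i$ and $q_i$.

**Definition 2.** The *window* of length $w<|y|$ consists of the positions $0,\dots,w-1$, with the uniform measure. Draw $i,j,a,b$ independently from it. Its *density* is the probability that $i=j$ or that the cut between $i$ and $j$ is valid, plus the probability that $(i,j,a,b)$ is a valid double cut. The window is *$t$-hard* if its density is at most $1/t$.

A *staircase* is a sequence of triples $(u_a,v_a,z_a)$ in which the test $z_b$ separates the states $u_b,v_b$ but does not separate $u_a,v_a$ for any $a<b$. The edges $\{u_a,v_a\}$ form a forest, as in the equivalence test of Hopcroft and Karp [12]. Indeed, on a cycle, the test of the edge with the largest index would have the same value at both ends of every other edge, and hence at both ends of its own edge. This remains true if we identify states that no $z_b$ separates.

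Positions with no valid cut between them form a staircase. By Turán's theorem, a graph on $v$ vertices with no independent set of size $r$ has at least $v^2/r$ ordered pairs of vertices that are equal or adjacent. We have obtained the following. $\square$

**Lemma 1.** *(a) If a set of tests separates none of the $r$ pairs of a staircase, the number of states exceeds the number of its classes by at least $r$.*

*(b) Suppose that $p_i$ and $q_i$ together take at most $r$ values on a set of positions of measure $\alpha$. With probability at least $\alpha^2/r$, two random positions lie in this set and are equal or joined by a valid cut.*

### 4.2 Trimming a Window

The procedure $\mathrm{Trim}(w,t)$, for $w\ge32t$, changes only the test $y$ of a conflict. It stops when $|y|\le2w$ or when it has deleted $w$ symbols. Until then, it repeats the following step on the current window of length $w$.

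- With probability $1/t$, it estimates the density from $\Theta(t\log n)$ samples. If the estimate is at most $1/(2t)$, it stops and reports a hard window.
- Otherwise, it chooses a random power of two $d$ with $w/(32t)\le d<2w$, a random position $i$, and a random $j\in(i,i+d]$. With probability $1/2$ it also chooses random positions $a,b$. It applies the resulting cut or double cut if this lies in the window and is valid.

By the Chernoff bound, a reported window is reliably $t$-hard. A step at density at most $1/(4t)$ stops the procedure with probability at least $1/(2t)$. The expected number of such steps is therefore $O(t)$.

Consider a step at larger density. The event $|i-j|\le w/(32t)$ contributes at most $3/(16t)$ to the density, so longer first cuts contribute at least $1/(16t)$. Given $d$, a particular first cut of length in $(d/2,d]$ is proposed with probability $1/(wd)$, and it deletes more than $d/2$ symbols. The step thus deletes $\Omega(w/(t\log t))$ symbols in expectation. Fewer than $2w$ symbols are deleted in all, so the expected number of these steps is $O(t\log t)$.

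When there are at most $2n$ states, every window has density at least $1/(2n)$, by Lemma 1(b). We may then call $\mathrm{Trim}(|y|/3,2n)$ repeatedly, without the estimates. We call this procedure *Shorten*. It also applies to a counterexample, which is a conflict between the initial states in the disjoint union of $\mathcal M$ and $H$. In that case the query lengths decrease geometrically. $\square$

**Lemma 2.** *For $2\le t\le 2n$, $\mathrm{Trim}(w,t)$ asks $\tilde O(t)$ queries in expectation. Shorten reduces $|y|$ by a constant factor with $\tilde O(n)$ expected queries, until $|y|=O(n)$. It reduces a counterexample $\nu$ to length $O(n)$ with $\tilde O(n|\nu|)$ expected symbols.*

### 4.3 Forcing New States

The procedure $\mathrm{Refine}(\nu)$, defined in Section 5, takes a counterexample and returns when $H$ has gained a state. The procedure *Force* calls it repeatedly in order to gain a prescribed number $g$ of states.

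Force receives a list of $r$ conflicts. Let $D_0$ be the value of $D_H$ when it starts. A *defect* is an entry whose handles are separated by $D_0$, or a pair of entries such that the later test separates the earlier handles.

Force checks, without queries, whether the remaining entries form a staircase in $H$ with no pair separated by $D_0$. If they do not, it verifies one violation on $\mathcal M$ with two queries. If $\mathcal M$ agrees with $H$ on both words, we have found a defect, and we delete one entry involved in it. Otherwise one of the words is a counterexample, and we call Refine on it. Force stops as soon as $H$ has gained $g$ states.

If there are at most $r-g$ defects, at least $g$ entries always remain. By Lemma 1(a) and Section 2, a violation then exists until $H$ has gained $g$ states.

Now take a $t$-hard window in which $D_0$ separates $p_i$ from $q_i$ on a set of measure at most $1/\log n$. Draw $r=t/8$ positions, and list the conflicts $(x\,y[0,i],x'y[0,i],y_i)$ in increasing order of $i$. The expected number of defects is at most $r/8$, so there are at most $r/2$ with probability at least $3/4$. We take $g=r/2$, and we draw a new list whenever fewer than $g$ entries remain. $\square$

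**Lemma 3.** *Force gains $r$ states from a list of $r$ conflicts without defects. It gains $t/16$ states from a window as above. Apart from two queries for each call to Refine, it asks no query in the first case and $O(t)$ expected queries in the second.*

### 4.4 Example

Let $x'$ lead to a sink that always outputs $0$. Let $x$ lead to a chain of $t$ states, and let $y$ stay for a long time in each of them before it produces the output $1$. Suppose that skipping a state of the chain leads to a trap. A random cut is then valid with probability about $1/t$, and trimming costs about $t$ queries.

If the traps always output $0$, the short test that we finally obtain also reveals the chain, so the work is well spent. But that test may produce $1$ from the traps too. Then nothing obliges the table to distinguish the states of the chain, and later counterexamples can make us cross it again. Section 5 deals with this situation.

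## 5 Improvements to Counterexample Processing

### 5.1 Cost and Credit

We assume $m\ge n^3$, increasing the bound $m$ if necessary, and put
$$R=n^{7/15}\log n,\qquad W=mR/n,\qquad V=m/n^2.$$
*Cost* is measured in units of $m$ symbols. A query of length $\tilde O(W)$ is *short*, and it costs $\tilde O(R/n)$.

The learner keeps a growing set $D\supseteq D_H$ of at most $n\log^4n$ tests, each of length at most $2W$. Two states are *alike* if $D$ does not separate them. To *probe* a state is to run all tests of $D$ from it. When the state is reached by a word of length $\tilde O(W)$, a probe costs $\tilde O(R)$.

**Definition 3.** A *$t$-block* is a conflict with handles of length $\tilde O(W)$, whose window of length $W$ is $t$-hard, and in which $p_i$ and $q_i$ are alike outside a set of measure $1/\log n$.

The block is *strong* if the following event has probability at most $R^2/(n\log^4n)$ for random positions $i,j,a$: we have $i<j\le a$, and the states reached from $p_i$ and $q_i$ by $y[j,a]$ are not alike.

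Progress is measured by three kinds of *credit*.

1. Passing a counterexample to the table earns $1$.
2. Let $\Psi=\sum_{q\in Q}\log|C(q)|$, where $C(q)$ is the class of $q$ under $D$. A decrease of $\Psi$ earns its amount.
3. Suppose that $\mathrm{Refine}(\nu)$ starts Force with target $g$, and that all words queried by this Force have length at most $|\nu|-\sigma m$. This earns $g\sigma$.

The second kind is the smaller-half argument of Hopcroft [13]. When two alike states are separated, the class of one of them is at least halved. So separating $r$ disjoint pairs of alike states earns at least $r$.

The first two kinds total at most $n+n\log n$. For the third, the values $\sigma$ of nested calls add up to at most $1$. Each new state therefore accounts for at most $1$ over all completed calls. The calls still in progress are nested and have $g\le n$, so they account for at most $n$. $\square$

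**Lemma 4.** *At every moment, the total credit is $O(n\log n)$.*

### 5.2 Starting from a Counterexample

Let $\nu$ be a counterexample, and let $u_i$ be the row of the state that $H$ reaches on $\nu[0,i]$. The last output of $\mathcal M$ on $u_i\nu_i$ differs between $i=0$ and $i=|\nu|-1$. With $O(\log n)$ steps of the binary search of [3], we find $i<j\le i+V$ at which it differs. This gives the conflict
$$(x,x',y)=(u_i\,\nu[i,j],\;u_j,\;\nu_j),$$
of size at most $|\nu|+n$. Its handles have length $O(V)$ and lead to the same state of $H$.

Any test of length $O(W)$ that separates the handles thus gives a counterexample of length $O(W)$. Whenever we find such a test below, we shorten that counterexample at cost $\tilde O(R)$, pass it to the table and stop. This includes the case $|y|\le2W$.

**First stage.** Put $\tau=R^{5/2}/n$. We call $\mathrm{Trim}(W,\tau)$ until $2m/\sqrt R$ symbols have been deleted. There are $O(n/R^{3/2})$ calls, of total expected cost $\tilde O(R)$. If a hard window is reported, we probe both runs at $\log^3n$ random positions. Either we find a separating test $y[0,i]\,z$ with $z\in D$, or we return what is reliably a $\tau$-block.

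**Second stage.** If all the deletions succeed, we build a staircase of conflicts $(xv_a,x'v_a,y_{l_a})$, beginning with $v_1=\epsilon$ and $l_1=0$. Call a multiple $l<|y|$ of $V$ *reached* if $y_l$ separates the handles of some entry.

If the last multiple is reached, we have a short separating test. Otherwise, binary search finds an $l$ that is reached, say by entry $a$, while $l+V$ is not. We append the entry with word $v_a\,y[l,l+V]$ and test $y_{l+V}$. We also run $D_H$ on the handles of every entry, and a difference again gives a short separating test.

After $\sqrt R$ entries, the cost is $\tilde O(R)$, and all handles have length $O(V\sqrt R)$. The list has no defects, so we call Force with $g=\sqrt R$. Its words have length at most $|\nu|-m/\sqrt R$. $\square$

**Lemma 5.** *At expected cost $\tilde O(R)$, not counting recursive calls, this procedure earns credit $1$ or reliably returns a $\tau$-block of size at most $|\nu|+n$.*

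### 5.3 Resolving a Conflict

To *resolve* a conflict is to find a test of length at most $W$ that separates its handles. The procedure $\mathrm{Resolve}(s)$ attempts this within $\mathrm{Refine}(\nu)$, for $n/R^2\le s\le n^{2/5}$. The conflict has size at most $|\nu|+n$ and handles of length $\tilde O(W)$.

A separating test of length $O(m/R)$ is enough, because Shorten reduces it to length $W$ at cost $\tilde O(n/R)\le\tilde O(Rs)$. Whenever such a test appears, possibly as $y$ itself, we shorten it and return.

**First stage.** We call $\mathrm{Trim}(W,sR^3/n)$ until $2m/R$ symbols have been deleted. There are $O(n/R^2)$ calls, of total expected cost $\tilde O(Rs)$. If a hard window is reported, we sample the two probabilities in Definition 3 with $(n/R^2)\log^6n$ probes each. This costs $\tilde O(n/R)$. Any difference gives a separating test of length $O(W)$. If there is none, we return what is reliably a strong block.

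**Second stage.** For $a=1,2,\dots$, we call $\mathrm{Trim}(m/R,\,Rs/a)$. There are at most $R$ calls, of total expected cost $\tilde O(Rs)$. If call $a$ reports a hard window, we probe both runs at $\log^3n$ random positions of it, at cost $\tilde O(n/R)$. A difference gives a separating test of length $O(m/R)$.

If there is no difference, we apply Force to this window, with $g=Rs/(16a)$. At least $(a+1)m/R$ symbols have been deleted, so we may take $\sigma=a/R$. The credit is $s/16$. $\square$

**Lemma 6.** *At expected cost $\tilde O(Rs)$, not counting recursive calls, $\mathrm{Resolve}(s)$ reliably does one of the following: it resolves the conflict, it earns credit $s/16$, or it returns a strong $(sR^3/n)$-block with the same handles and no larger size.*

### 5.4 Splitting a Block

The procedure *Split* takes a $t$-block and collects tests, leaving $D$ unchanged. It has two settings.

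- The block is *large* if $t\ge(n/R)^{3/2}\log^3n$. It must then be strong. We put $s=n/R$ and $J=10\sqrt s$, and resolve conflicts by Shorten, at cost $\tilde O(n)=\tilde O(Rs)$.
- Otherwise it is *small*. We put $s=\sqrt{t/\log^3n}$ and $J=1$, and resolve conflicts by $\mathrm{Resolve}(s)$.

Let $h=s\log n$. In both settings $Jh\log n=o(t)$. For a small block, $s\le n^{2/5}$ and $h\le R$. Until Section 5.6, we suppose that every resolution returns a test. All random draws are fresh and independent.

**Step 1.** Exchange the two handles with probability $1/2$. Divide the window into three equal parts and choose two of them at random. Call the earlier one $A$ and the later one $B$.

**Step 2.** Resolve the conflict between $p_W$ and $q_W$ with test $y_W$, obtaining $e$. The test $e_i=y[i,W]\,e$ separates $p_i$ from $q_i$. Collect $e_i$ for $h$ random positions of the window.

The remaining steps use *batches*. A batch in $A$ or $B$ consists of $h$ slots, each holding a random position of that part. We collect $e_j$ for each of its positions $j$. We run these tests and those of $D$ on all states $p_i,q_i$ of the batch, and call two states *close* if none of the tests separates them. Two slots belong to the same *cell* if their states $p_i$ are close and their states $q_i$ are close. We then match slots within each cell.

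- In a cell of at most $R$ slots, we find all pairs $i<j$ such that $y_j$ separates $p_i$ from $p_j$. We take a maximal matching of these pairs and call them *verified*.
- In a larger cell, we match the slots uniformly at random, leaving at most one over.

The matched pairs of distinct positions are the *cuts of the batch*. For such a cut $(i,j)$ and $a\ge j$, let $f_a$ and $f'_a$ be the states reached from $p_i$ and $q_i$ by $y[j,a]$. If $z$ separates $f_a$ from $p_a$, then $y[j,a]\,z$ separates the alike states $p_i$ and $p_j$.

**Step 3.** Draw a batch in $A$, and take the cut of a random slot, if it has one. Compare $f_a(y_b)$ with $p_a(y_b)$ for $a=b=W$ and for $s\log^3n$ random pairs $a<b$ in $B$. If there are differences, take one with the largest $a$, and resolve this conflict between $f_a$ and $p_a$, obtaining $z$. Draw $h$ positions $c$ in $B$, and collect $y[c,a]\,z$ for those with $c\le a$.

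**Step 4.** This step is executed with probability $1/J$. It first builds *checks*. A check is a triple $(a,b,z)$, with $a,b\in B$, such that $z$ separates $p_a$ from $p_b$.

- For a small block, draw a batch in $B$ and take the cut $(a,a')$ of a random slot, if it has one. Resolve the conflict between $p_a$ and $p_{a'}$ with test $y_{a'}$, and collect the result $e'$. Draw $h$ further positions $b$ in $B$. For each of them and each end of the cut, form a check with a test from $D\cup\{e'\}$ whenever possible.
- For a large block, draw a list $P$ of $h$ positions in $B$, and draw $J$ *anchors* from $P$ with replacement. Run all tests $y_l$, $l\in P$, on the states $p_a$ of the anchors. While two of these states are separated by some $y_l$ but by no test obtained in this step, resolve that conflict. This happens fewer than $J$ times. Form one check for each separated pair of anchors.

Then draw $J$ batches in $A$. For each of their cuts, compare $f_a$ with $p_a$ and $f_b$ with $p_b$ on $z$, for every check $(a,b,z)$. Also probe $f_c$ and $p_c$ at one random $c\in B$. If a difference appears, shorten the resulting test for $p_i,p_j$ to length at most $W$ and collect it. Note that a check always finds a difference when $f_a=f_b$.

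A batch uses $O(h)$ probes, $O(h^2)$ short queries and $O(hR)$ other queries. Since $h\le n$, it costs $\tilde O(Rs)$. There are $O(h)$ checks, so each cut in Step 4 costs $\tilde O(R)$. That step therefore costs $\tilde O(JRs)$ when it is executed. In expectation, Split costs $\tilde O(Rs)$ and collects $O(h)$ tests.

### 5.5 Correctness of Splitting

Let $\Delta$ be the decrease of $\Psi$ that the collected tests would cause. We say that Split *succeeds* if $\Delta=\Omega(s)$ with probability $\Omega(1)$. Fix $\gamma=1/200$. All measures refer to the whole window.

We shall use the following observation three times.

> **(S)** Suppose that each position in a set of measure $\Omega(1)$ carries a pair of alike states, and that each state occurs on a measure $O(1/s)$ of this set. Draw $h$ positions from the window, or from a part containing the set. If a separating test is collected for each draw in the set, then Split succeeds.

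Indeed, consider the first $\varepsilon s$ draws. In expectation, $\Omega(\varepsilon s)$ of them fall in the set, and $O(\varepsilon^2s)$ pairs of those share a state. For a small constant $\varepsilon$, this leaves $\Omega(s)$ disjoint pairs with constant probability.

**The shape of the block.** The *mass* of a state is the measure of the positions where it is $p_i$, plus the measure of those where it is $q_i$. A state is *heavy* if its mass is at least $1/s$, and *light* if its mass is at most $(\log n)/t$. There are at most $2s$ heavy states, and at most $2t/\log n$ states that are not light. By hardness and Lemma 1(b), the positions where neither state is light have measure $o(1)$.

If the positions where neither state is heavy have measure at least $\gamma$, Step 2 succeeds by (S). Suppose otherwise. Call a position *lopsided* if its two states are alike, one of them is light and the other is heavy. The remaining positions have measure at most $\gamma+o(1)$.

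In each of the three parts, one run is the light one at lopsided positions making up at least $0.49$ of the part. Two parts have the same such run. With probability at least $1/6$, Step 1 selects these parts and names this run $p$. We condition on that choice and on $e$.

Call a position *good* if it is lopsided with $p_i$ light, and call a cut good if both its ends are good. Let $B^*$ be the set of good positions in $B$.

**A batch contains many good cuts.** Set aside the slots that are not lopsided, and those whose light state occurs in another slot. With probability $1-o(1)$, the following hold:

- at most $4\gamma h$ slots are set aside;
- at least $0.48h$ slots are good;
- only $o(h)$ pairs of slots are equal or joined by a valid cut, since their expected number is $O(h^2/t)$.

Within each class of $D$, call *main* a closeness class that contains the largest number of the remaining light states. Suppose that at least $\gamma h$ of these states lie outside the main classes. Greedy matching then gives $\gamma h/2$ disjoint pairs that are alike but not close, so $\Delta\ge\gamma h/2$. If this has probability at least $1/3$ in $A$, or in $B$ for a small block, then Split succeeds. We may suppose that it does not.

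Consider a batch in which fewer states lie outside the main classes. Call a remaining slot *regular* if its light state is in a main class. At most $5\gamma h$ slots are not regular. The heavy state of a regular slot $i$ is in no main class, because it is alike to the light state and is separated from it by $e_i$. Hence a cell that contains a good regular slot contains no regular slot whose light state is $q_i$.

Good regular slots with the same heavy state $q$ lie in the same cell, because their light states are alike to $q$ and so belong to the same main class. If two of them form an invalid cut $(i,j)$, then
$$p_i(y_j)=q(y_j)\ne p_j(y_j).$$
So they cannot both remain unmatched in a small cell. There are at most $h/R$ larger cells. Thus at most $2s+o(h)=o(h)$ good regular slots are unmatched.

There are at least $0.45h$ good regular slots, and at most $5\gamma h$ of them are matched to slots that are not regular. We conclude that, with probability at least $1/2$, a batch has at least $h/5$ good cuts.

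**Almost all cuts are typical.** Call a cut *typical* if it is verified, or if it has the following three properties:

- it is invalid;
- the pairs $(a,b)$ that extend it to a valid double cut have measure at most $1/(s\log n)$;
- $f_a$ and $f'_a$ are alike outside a set of measure $1/\log n$.

Unverified cuts occur only in large blocks. By hardness, strongness and Markov's inequality, the pairs that violate one of the three properties have measure
$$O\!\left(\frac{s\log n}{t}+\frac{R^2}{n\log^3n}\right)=o(R/h).$$
Two given slots of a larger cell are matched with probability $O(1/R)$. A batch therefore has $o(h)$ atypical cuts in expectation.

**Three types of cuts.** Fix a good typical cut in $A$. Call $a\in B^*$ *crowded* if $\{b\in B^*:f_b=f_a\}$ has measure at least $1/s$. The cut has

- *type I* if $f_a$ and $p_a$ are not alike on a subset of $B$ of measure at least $\gamma/2$;
- *type II* if it does not have type I and the uncrowded positions of $B^*$ have measure at least $\gamma$;
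- *type III* otherwise.

A batch in $A$ has at least $h/10-o(h)$ good typical cuts in expectation. So for one of the types, the expected number is at least $h/40$. We treat type II first.

**Type II.** Step 3 selects a cut of this type with constant probability. There is then a set of uncrowded positions, of measure at least $\gamma/2$, on which $f_a$ and $p_a$ are alike. Divide it into an earlier half $B_1$ and a later half $B_2$.

Suppose that $y_W$ separates $f_W$ from $p_W$, or that the pairs $a<b$ in $B_2$ with $f_a(y_b)\ne p_a(y_b)$ have measure at least $1/(s\log n)$. With probability $1-o(1)$, Step 3 then resolves a conflict at a position beyond $B_1$. Observation (S) applies to the pairs $(f_c,p_c)$ with $c\in B_1$, and Split succeeds.

Otherwise the cut is not verified, so it has the three properties above. Since it is invalid,
$$f'_W(y_W)=f_W(y_W)=p_W(y_W)\ne q_W(y_W).$$
Thus $f'$ and $q$ are the two runs of a conflict.

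If $y_b$ separates $f'_a$ from $q_a$, it separates one of the pairs $(f'_a,f_a)$, $(f_a,p_a)$ and $(p_a,q_a)$. For $a<b$ in $B_2$, each of these events has measure $o(1/s)$. This follows from typicality, from the present case and from hardness, respectively.

On $B_2$, the run $q$ takes at most $2s$ values. At most $s$ values of $f'$ occur there with measure at least $1/s$. By Lemma 1(b), the positions of $B_2$ where $f'$ takes these values have measure $o(1)$.

On almost all of $B_2$, therefore, $f_a$ and $f'_a$ are alike, and each value occurs there with measure $O(1/s)$. The two ends of the cut lie in one cell, so $f_W(e)=p_W(e)$ and $f'_W(e)=q_W(e)$. Hence $e_a$ separates $f_a$ from $f'_a$. This property of $e$ does not depend on the positions drawn in Step 2, so that step succeeds by (S).

**Type I.** When Step 4 is executed, the random probe separates the ends of each cut of this type with constant probability.

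**Type III, small block.** Fix a cut of this type. The cut chosen in $B$ is good with probability at least $1/5$. The chosen slot is uniform and the matching is an involution, so each end falls in a given set with at most the uniform probability on $B$. Thus both ends are crowded with probability at least $1/5-6\gamma$.

The test $e'$ separates the states $p$ at these two ends, which lie in one class of $D$. Consider the two parts of that class that contain them. If both parts have at least $s$ states, then $\Delta\ge s$.

Otherwise let $a$ be an end whose part has fewer than $s$ states. The good positions $b$ with $p_b$ in this part have measure at most $(s\log n)/t=o(1/s)$. Since $a$ is crowded, a set of positions $b$ of measure at least $1/(2s)$ satisfies $f_b=f_a$ with $p_b$ outside the part. With probability $1-o(1)$, one of the $h$ further draws lies in this set. It gives a check that finds a difference.

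So either Split succeeds through $e'$ alone, or every fixed cut of type III has its ends separated with constant probability.

**Type III, large block.** Fix a cut of this type. Its crowded positions make up at least $0.45$ of $B$, and $f$ takes at most $s$ values on them.

With probability $1-o(1)$, the list $P$ becomes a staircase after $o(h)$ entries are deleted. Identify states that no $y_l$, $l\in P$, separates, and consider the forest formed by the good entries. Every edge has its end $q_a$ in a set of at most $2s$ vertices. In such a forest, the other end is a leaf for all but $O(s)$ edges. So with probability $1-o(1)$, at least $0.4h$ entries are crowded and have states $p_a$ that the tests $y_l$ separate pairwise.

With probability $1-o(1)$, at least $3\sqrt s$ anchors are among these entries. Also, no entry is drawn twice, since $J^2=o(h)$. By the birthday bound, two such anchors have the same value of $f$ with constant probability. They form a check that finds a difference.

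**Conclusion for types I and III.** Unless Split already succeeds through $e'$, an execution of Step 4 separates the ends of $\Omega(Jh)$ good cuts in expectation. Their ends are light states. A given one occurs in another slot of the $J$ batches with probability $O(Jh\log n/t)=o(1)$. So the expected number of disjoint separated pairs is $\Omega(Jh)$. As this number is at most $Jh$, it is $\Omega(Jh)$ with constant probability. Step 4 is executed with probability $1/J$. $\square$

**Theorem 1.** *Whatever separating tests the resolutions return, Split satisfies $\mathbb E[\Delta]=\Omega(s)$. For a small block, $\Delta=\Omega(s)$ with probability $\Omega(1)$.*

### 5.6 The Algorithm $L_M^{\mathrm{cut}}$

The algorithm initializes the table of $L_M^+$ and sets $D=D_H$. It asks an equivalence query, calls Refine on the counterexample, and repeats until the conjecture is accepted.

The procedure $\mathrm{Refine}(\nu)$ repeats the following *round* until $H$ has gained a state.

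1. Apply the procedure of Section 5.2. If it does not return a block, the round ends.
2. Run Split on the current block, once if it is large and $\Theta(\log n)$ times if it is small.
3. If a call to Resolve executes Force, discard the collected tests and end the round. If it returns a block, discard the collected tests and go back to 2 with this block.
4. If all executions of Split finish, add the collected tests to $D$ and end the round.

We verify the preconditions. The first block has $t=\tau=n^{1/6}\log^{5/2}n$. It is small, and its parameter satisfies $s\ge n^{1/12}/\log n\ge n/R^2$. Every later block comes from Resolve and is strong.

A small block has $s\le(n/R)^{3/4}=n^{2/5}/\log^{3/4}n$. If the next block is small too, its parameter $s'$ satisfies
$$s'^2=\frac{sR^3}{n\log^3n}=s\,n^{2/5}\ge4s^2.$$
The parameter also at least doubles when the next block is large. So a round has $O(\log n)$ blocks.

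The handles grow by at most $W$ from one block to the next, and so they keep length $\tilde O(W)$. The conflicts passed to Resolve have no larger size than their block. Finally, $D$ does not change between the creation of a block and its use.

### 5.7 Complexity

We allow an *attempt* to run until its cost, apart from the table, exceeds $nR\log^cn$ for a suitable constant $c$, or until $|D|$ would exceed $n\log^4n$. In either case we reset $D$ to $D_H$ and start a new attempt. We keep the table, and we keep the pending counterexample if $H$ has not changed.

An *error* is a wrong reliable estimate, or the completion of all repetitions on a small block without the decrease $\Omega(s)$. The latter also has probability at most $n^{-10}$. To see this, continue any interrupted execution with arbitrary separating tests, and apply Theorem 1 to each repetition. An attempt has fewer than $n^4$ occasions for an error, so it has no error with probability $1-o(1)$. For the analysis, we stop at the first error and give that round an extra credit of $n$. Lemma 4 remains valid.

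Consider a round, conditioned on the past. Let $S$ be the parameter $s$ of its last block, with $S=1$ if it has none. Since the parameters at least double, Lemmas 5 and 6 and Section 5.4 bound its expected cost by $\tilde O(R)\,\mathbb E[S]$. Here recursive calls are counted in their own rounds, together with the two queries that precede each of them. The round adds $O(\log^2n)\,\mathbb E[S]$ collected tests to $D$ in expectation.

The expected credit of the round is $\Omega(\mathbb E[S])$. If it ends without a block, this follows from Lemma 5. If it ends at a small block, it earns $\Omega(S)$ through Force, through $\Psi$ or through an error. If it reaches a large block, it cannot be interrupted by Resolve, and Theorem 1 applies.

We now sum over all rounds, including the recursive ones, and use Lemma 4. The expected cost of an attempt is $\tilde O(nR)$, and the expected number of tests is $O(n\log^3n)$. By Markov's inequality, the attempt ends with an accepted conjecture with probability $1-o(1)$. The expected number of attempts is therefore constant.

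In symbols, the cost is $\tilde O(nR\max(m,n^3))$, to which we add the cost of the table. Each equivalence query is asked on a larger conjecture than the previous one. The computation between queries is polynomial, and the algorithm stops only when a conjecture is accepted. $\square$

**Theorem 2.** *Let $\mathcal M$ be a Mealy machine with $k$ inputs and at most $n$ states, and let the counterexamples be arbitrary words of length at most $m$. Given $n$ and $m$, the algorithm $L_M^{\mathrm{cut}}$ learns $\mathcal M$ exactly, in expected polynomial time. It asks at most $n$ equivalence queries, each on a conjecture with at most $n$ states. The expected total length of its output queries is*
$$O\!\left(n^{22/15}\,m\,\log^{O(1)}n+k^2n^2+kn^4+n^5\right).$$

## 6 Conclusion and Perspectives

We have shown that long counterexamples cost polynomially less than the existing algorithms pay for them. The coefficient of $m$ falls from $kn^2$ to $\tilde O(n^{22/15})$. The size of the input set and the length of the counterexamples, the two obstacles identified in [2], now appear in separate terms. The same bound holds for DFAs, by treating acceptance as an output.

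The result is a worst-case bound, and we have not evaluated the algorithm experimentally. Its logarithmic factors and its additive term are large, so it improves on [4, 5] only when the counterexamples are long compared with the machine.

We do not claim that the exponent $22/15$ is optimal. It arises because the largest blocks that we obtain have hardness about $R^6/n^2$, while the birthday argument needs hardness $(n/R)^{3/2}$. A more economical construction of the checks is the natural way to lower it. Determining the exact exponent remains open.
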